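# Splitting with Nonlinear Preconditioners for Convex-Concave Saddle-Point Problems: The Optimal Dimension-Free Rate and the UMD Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much preconditioning can achieve for splitting methods applied to bilinear saddle-point problems on finite-dimensional compact convex domains. Each resolvent may be preconditioned by any Lipschitz continuous, strongly monotone map, and only resolvent evaluations are counted. The optimal primal-dual gap is governed by the largest amplitude with which the expected coupling term can oscillate along a martingale. Deterministic methods come arbitrarily close to this value. On products of the domains, as the number of factors grows, no randomized method saves more than two evaluations. For the unit ball of $\ell_p(E)$, $1<p<\infty$, paired with its dual ball, $n$ times the optimal dimension-free gap after $n$ evaluations converges to the UMD constant of the Banach space $E$. Thus the rate $O(1/n)$ is possible there exactly when $E$ is a UMD space. This equivalence persists when the preconditioners must be gradients of convex functions.

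**Key words.** Saddle-point problems, operator splitting, nonlinear preconditioners, oracle complexity, martingales, UMD spaces.

**AMS subject classifications.** 65K10, 90C25, 90C60, 46B09, 60G42.

## 1. Introduction.

Splitting methods such as the Douglas-Rachford iteration [13] treat the terms of a convex problem one at a time, through their resolvents. Their speed depends strongly on the metric in which they are run. Bredies and Sun [2] showed that the Douglas-Rachford iteration admits a large class of linear preconditioners, and they asked about further preconditioners, nonstationary variants and adaptive step-sizes. Behind these questions lies a more basic one: how fast can a splitting method become if it is preconditioned in the best possible way?

We study this question for the problem considered in [2],

$$\min_{x\in X}\max_{y\in Y}\ \langle Kx,y\rangle+F(x)-G(y). \tag{1.1}$$

Here $X,Y$ are Euclidean spaces of finite but arbitrary dimension and $K:X\to Y$ is linear. The functionals $F,G$ are proper, convex and lower semi-continuous, with domains in known compact convex sets $C\subset X$ and $D\subset Y$. Accuracy is measured by the primal-dual gap

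$$\operatorname{Gap}(\hat x,\hat y)=\sup_{x\in\operatorname{dom}F,\ y\in\operatorname{dom}G}\ F(\hat x)+G(\hat y)+\langle K\hat x,y\rangle-\langle Kx,\hat y\rangle-F(x)-G(y). \tag{1.2}$$

Linear preconditioners give a gap of order $1/k$ after $k$ iterations [3, 7], and so do Bregman distances [7, 17]. The constants, however, require functions that are strongly convex on $C$ and on $D$. If $K=I$ and $C,D$ are the unit balls of $\ell_p^d$ and its dual, these constants grow at least like $d^{|1/2-1/p|}$. Sherman [22] overcame this obstacle for games between a simplex and a cube by using an *area-convex* function of both variables; see also [10]. Diagonal preconditioners [20], preconditioners learned online [25] and nonlinear monotone ones [4] have been studied as well.

The standard lower bounds concern Euclidean proximal mappings [24] or count multiplications with $K$ [19]. The recent advances for matrix games [12] also count multiplications with $K$. These results do not describe methods that know $K$ and choose the metric of each resolvent themselves.

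This paper describes the optimal gap of such methods. We introduce a number $\omega_n$ that measures how much $\mathbb E\langle Kx_t,y_t\rangle$ can oscillate along a martingale of length $n$ in $C\times D$, and we prove the following.

- With $n$ preconditioned resolvent evaluations, the gap can be brought arbitrarily close to $\omega_n$. On $m$-fold products of the domains, no randomized method achieves less than $\omega_{n+2}$ as $m\to\infty$ (Theorem 2.3). No constant factor is lost.
- For the unit ball of $\ell_p(E)$, $1<p<\infty$, and its dual ball, $n$ times the optimal dimension-free gap tends to the constant $\beta_p(E)$ of unconditionality of martingale differences, or UMD constant (Theorem 3.1). For $\ell_p$ itself, the limit is $\max\{p,p'\}-1$, where $1/p+1/p'=1$.
- On the same domains, proximal steps with convex penalties reach any gap above $16\beta_p(E)^2/k$ in $k$ iterations (Theorem 4.4).

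These are statements about the number of resolvent evaluations. The general methods are not claimed to be computationally efficient.

Several ideas come from other areas. Martingale type characterizes the performance of mirror descent in online learning [23]. Potentials obtained from martingale inequalities go back to Burkholder [5] and were turned into online algorithms in [8, 21], with UMD spaces appearing in [8]. Kalton, Konyagin and Veselý [11] proved that a continuous quadratic form is a difference of continuous convex functions exactly when its operator is UMD. To our knowledge, the connection with the complexity of splitting is new.

Section 2 proves the general result, and Section 3 evaluates it for dual pairs of norms. Section 4 treats symmetric preconditioners through a nonlinear version of the feasibility condition of [2]. Section 5 gives an explicit method for a simplex and a cube, and Section 6 lists open questions.

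## 2. Preconditioned splitting methods and martingales.

### 2.1. Methods and geometries.

We call $\mathcal P=(K,C,D)$ a *geometry* and a pair $(F,G)$ as in (1.1) an *instance*. For $z=(x,y)$, write

$$q(z)=q(x,y)=\langle Kx,y\rangle,\qquad L=\max_{C\times D}|q|.$$

**Definition 2.1.** A *preconditioner* on $X$ is a Lipschitz continuous, strongly monotone map $N:X\to X$. The corresponding *evaluation* of $F$ returns the unique point

$$u=(N+\partial F)^{-1}(0).$$

Evaluations of $G$ are defined in the same way.

A *splitting method* knows $\mathcal P$. As a function of the previous answers and a random seed, it chooses the next functional and preconditioner, and finally an output $(\hat x,\hat y)$. We denote by $e_n(\mathcal P)$ the infimum, over methods with at most $n$ evaluations, of the supremum over instances of the expected gap.

The choice $N(x)=(x-b)/\sigma$ gives $(I+\sigma\partial F)^{-1}(b)$. Since computations with $K$ are free, the definition covers the iteration (PDR) of [2] with any inner solver and any step-size rule.

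All martingales below live on finite probability spaces, and their first term may be random.

**Definition 2.2.** For $n\ge2$, let

$$\omega_n(\mathcal P)=\sup\Big(\min_{t\text{ odd}}\mathbb E\,q(z_t)-\max_{t\text{ even}}\mathbb E\,q(z_t)\Big), \tag{2.1}$$

where the supremum is over all martingales $z_1,\dots,z_n$ with values in $C\times D$.

Clearly $0\le\omega_{n+1}\le\omega_n\le 2L$. To describe large-scale problems, we use the product geometry $\mathcal P^m$. It has the domains $C^m,D^m$ and the coupling

$$q_m(x,y)=\frac1m\sum_{i=1}^m q(x_i,y_i).$$

One may think of an image with $m$ pixels. The functionals of an instance of $\mathcal P^m$ need not be separable.

### 2.2. The optimal gap.

**Theorem 2.3.** *Let $\mathcal P$ be a geometry and $n\ge2$.*

*(i) For each $\varepsilon>0$, a deterministic splitting method with at most $n$ evaluations has gap at most $\omega_n(\mathcal P)+\varepsilon$ on every instance.*

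*(ii) For every $m\ge3$,*

$$\omega_{n+2}(\mathcal P)-5(n+2)L\sqrt{\frac{\log m}{m}}\ \le\ e_n(\mathcal P^m)\ \le\ \omega_n(\mathcal P). \tag{2.2}$$

*In particular, $\omega_{n+2}(\mathcal P)\le\sup_m e_n(\mathcal P^m)\le\omega_n(\mathcal P)$.*

We prepare the proof with four lemmas. The first is a version of a theorem of Martínez-Legaz and Svaiter [14], for which we include a direct argument.

**Lemma 2.4.** *Let $S\subset X\times X\times\mathbb R$ be nonempty, compact and convex, with $\rho\ge\langle x,v\rangle$ for all $(x,v,\rho)\in S$. Then there is a maximal monotone operator $A$ on $X$ such that, whenever $w\in Au$,*

$$\langle u,v\rangle+\langle x,w\rangle-\langle u,w\rangle\le\rho\qquad\text{for all }(x,v,\rho)\in S. \tag{2.3}$$

*Proof.* Call $(u,w)$ *compatible* with $S$ if (2.3) holds. Equivalently, $\langle u-x,w-v\rangle\ge\langle x,v\rangle-\rho$ on $S$.

We first show that each $a\in X$ is the sum of a compatible pair. Let $(x^*,v^*,\rho^*)$ minimize

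$$\rho+\tfrac14\|x-v\|^2-\tfrac12\langle a,x+v\rangle$$

over $S$. Put $b=x^*-v^*$, $u=(a+b)/2$ and $w=(a-b)/2$. The right-hand side of (2.3) minus its left-hand side equals

$$\rho+\tfrac12\langle b,x-v\rangle-\tfrac12\langle a,x+v\rangle+\tfrac14\big(\|a\|^2-\|b\|^2\big).$$

By first-order optimality, this affine function is minimal over $S$ at $(x^*,v^*,\rho^*)$. Since $\rho^*\ge\frac14(\|x^*+v^*\|^2-\|b\|^2)$, its value there is at least $\frac14\|x^*+v^*-a\|^2\ge0$.

Next, if $(u,w)$ is compatible with $S$, the convex hull of $S$ and $(u,w,\langle u,w\rangle)$ again satisfies the hypothesis. Indeed, for $\tau\in[0,1]$,

$$\begin{aligned}
&\tau\rho+(1-\tau)\langle u,w\rangle-\langle\tau x+(1-\tau)u,\ \tau v+(1-\tau)w\rangle\\
&\qquad=\tau(\rho-\langle x,v\rangle)+\tau(1-\tau)\langle u-x,w-v\rangle\ \ge\ \tau^2(\rho-\langle x,v\rangle)\ \ge\ 0.
\end{aligned}$$

Apply these two steps alternately along a dense sequence $(a_j)$ in $X$. This gives pairs $(u_j,w_j)$ with $u_j+w_j=a_j$ that are compatible with $S$ and satisfy $\langle u_i-u_j,w_i-w_j\rangle\ge0$. Hence

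$$\|u_i-u_j\|^2+\|w_i-w_j\|^2\le\|a_i-a_j\|^2,$$

so $a_j\mapsto(u_j,w_j)$ extends continuously to $X$. The image of the extension is the graph of a monotone operator $A$ satisfying (2.3). As $I+A$ is onto, $A$ is maximal. □

The next lemma produces the preconditioners. It shows that an evaluation of $F$ lets us replace the bilinear term by an affine one at almost no cost.

**Lemma 2.5.** *Let $W:C\times D\to\mathbb R$ be bounded and concave, and let $\delta>0$. There is a preconditioner $N$ on $X$ such that, for all $u\in X$ and $z=(x,y)\in C\times D$,*

$$W(z)+\langle N(u),x-u\rangle+q(u,y)\le\sup_{C\times D}(W+q)+\delta. \tag{2.4}$$

*Likewise, there is a preconditioner $N$ on $Y$ such that, for all $v\in Y$ and $z\in C\times D$,*

$$W(z)+\langle N(v),y-v\rangle-q(x,v)\le\sup_{C\times D}(W-q)+\delta. \tag{2.5}$$

*Proof.* Let $U=\sup(W+q)$, and let $S$ be the closed convex hull of the points $(x,K^*y,U-W(z))$, $z\in C\times D$. For a convex combination $z=\sum_i p_iz_i$, concavity gives

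$$\sum_ip_i\big(U-W(z_i)\big)\ge U-W(z)\ge\langle x,K^*y\rangle.$$

So Lemma 2.4 applies and yields an operator $A$.

For $\eta>0$, its Yosida approximation $A_\eta$ is monotone and Lipschitz continuous, and $w=A_\eta u$ satisfies $w\in A(u-\eta w)$. By (2.3),

$$W(z)+\langle w,x-u\rangle+q(u,y)\le U+\eta\big(\langle w,K^*y\rangle-\|w\|^2\big)\le U+\tfrac\eta4\|K^*y\|^2.$$

Also $\eta\langle u,x-u\rangle\le\frac\eta4\|x\|^2$. Thus $N=A_\eta+\eta I$ satisfies (2.4) for small $\eta$. Exchanging the two spaces and replacing $K$ by $-K^*$ gives (2.5). □

We now construct the functions to which Lemma 2.5 will be applied. Put $\theta_t=(-1)^{t+1}$. For a bounded function $f$ on $C\times D$, let $\operatorname{conc}f(z)$ be the supremum of $\sum_ip_if(z_i)$ over finite convex combinations $z=\sum_ip_iz_i$ in $C\times D$. This is a bounded concave majorant of $f$.

**Lemma 2.6.** *There are weights $\lambda_1,\dots,\lambda_n\ge0$ with $\sum_{t\text{ odd}}\lambda_t=\sum_{t\text{ even}}\lambda_t=1$ such that the functions*

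$$V_{n+1}=0,\qquad V_t=\operatorname{conc}\big(V_{t+1}+\theta_t\lambda_tq\big) \tag{2.6}$$

*satisfy $V_1\le\omega_n(\mathcal P)$.*

*Proof.* The vectors $(\mathbb E\,q(z_t))_{t\le n}$ of martingales in $C\times D$ form a bounded set. This set is convex, because one may choose between two martingales by an initial coin toss. The bracket in (2.1) is the minimum of $\sum_t\theta_t\lambda_t\mathbb E\,q(z_t)$ over the admissible weights. The minimax theorem therefore gives weights for which this sum is at most $\omega_n$ for every martingale.

By backward induction, $V_t(z)$ is a supremum of sums $\sum_{s\ge t}\theta_s\lambda_s\mathbb E\,q(z_s)$ over martingales $z_t,\dots,z_n$ with $\mathbb Ez_t=z$. For the induction step, let $z_t$ be distributed according to a nearly optimal convex combination in (2.6), and continue from each of its values with a martingale that is nearly optimal for $V_{t+1}$. The case $t=1$ proves the claim. □

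Table 2.1 summarizes the resulting method.

| Step | Rule |
|---|---|
| Initialization | Choose $\delta>0$, take $\lambda_t,V_t$ from Lemma 2.6, and set $\xi_0=0$. |
| For $t=1,\dots,n$ | If $\lambda_t=0$, set $\xi_t=\xi_{t-1}$ and skip the step. Otherwise let $W=(\xi_{t-1}+V_{t+1})/\lambda_t$. |
| $t$ odd | Take $N$ from (2.4). Set $u_t=(N+\partial F)^{-1}(0)$ and $\psi_t(z)=\langle N(u_t),x-u_t\rangle+q(u_t,y)$. |
| $t$ even | Take $N$ from (2.5). Set $v_t=(N+\partial G)^{-1}(0)$ and $\psi_t(z)=\langle N(v_t),y-v_t\rangle-q(x,v_t)$. |
| Update | $\xi_t=\xi_{t-1}+\lambda_t\psi_t$. |
| Output | $\hat x=\sum_{t\text{ odd}}\lambda_tu_t$ and $\hat y=\sum_{t\text{ even}}\lambda_tv_t$. |

*Table 2.1: The method of Theorem 2.3. Each $\xi_t$ is affine, so each $W$ is concave.*

The last lemma turns a martingale into a hard instance. Hiding the later pieces of a maximum by small offsets is a device familiar from [16]. Here the martingale property makes it work for every preconditioner.

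**Lemma 2.7.** *Let $T=n+2$ and $\gamma>0$. Suppose that a martingale $z_1,\dots,z_T$ in $C\times D$ satisfies $\mathbb E\,q(z_t)\ge\alpha$ for odd $t$ and $\mathbb E\,q(z_t)\le\alpha-\gamma$ for even $t$. Then, for $m\ge3$,*

$$e_n(\mathcal P^m)\ge\gamma-5TL\sqrt{(\log m)/m}.$$

*Proof.* Since $\gamma\le2L$, we may assume $T\le\sqrt m$. Put $\eta=L\sqrt{2(\log m)/m}$. From now on, $z_t=(x_t,y_t)$ denotes the vector of $m$ independent copies of the martingale, and $(\mathcal F_t)$ is the product filtration. Consider the random instance

$$F(x)=\max_{t\text{ odd}}\big(-q_m(x,y_t)-t\eta\big),\qquad G(y)=\max_{t\text{ even}}\big(q_m(x_t,y)-t\eta\big) \tag{2.7}$$

on $C^m$ and $D^m$, extended by $+\infty$. Let $F_t,G_t$ be the same functionals with the maxima restricted to indices at most $t$.

Fix a method and its seed. We may assume that its output always lies in $C^m\times D^m$. We first run it against the truncated functionals. Set $t_0=1$. Let $t_j$ be the smallest index $\ge t_{j-1}$ that is odd if the $j$th evaluation concerns $F$, and even if it concerns $G$. Answer this evaluation with $F_{t_j}$ or $G_{t_j}$, respectively.

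By induction, $t_j\le j+1$ is a stopping time and the first $j$ answers are $\mathcal F_{t_j}$-measurable. Hence the output $(\hat x,\hat y)$ is $\mathcal F_{T-1}$-measurable. Consider the following inequalities.

(a) For each $j$ and each $s>t_j$: if the $j$th answer $u$ concerns $F$, then $q_m(u,y_s)\ge q_m(u,y_{t_j})-\eta$. If the $j$th answer $v$ concerns $G$, then $q_m(x_s,v)\le q_m(x_{t_j},v)+\eta$.

(b) $q_m(x_T,y_t)\ge\alpha-\eta$ for odd $t$, and $q_m(x_t,y_T)\le\alpha-\gamma+\eta$ for even $t$.

(c) $q_m(\hat x,y_T)\ge q_m(\hat x,y_{T-1})-\eta$ and $q_m(x_T,\hat y)\le q_m(x_{T-1},\hat y)+\eta$.

Each left-hand side is an average of $m$ independent variables in $[-L,L]$. In (a) this holds conditionally on $\mathcal F_{t_j}$, and in (c) conditionally on $\mathcal F_{T-1}$. By the martingale property, an inequality can fail only if this average deviates from its mean by more than $\eta$ in one given direction. For (b), note that $\mathbb E\,q_m(x_T,y_t)=\mathbb E\,q_m(x_t,y_T)=\mathbb E\,q_m(z_t)$.

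Hoeffding's inequality bounds each failure probability by $\exp(-m\eta^2/(2L^2))=1/m$. There are at most $nT+T+2\le T^2$ inequalities, so all hold with probability at least $1-T^2/m$. Suppose that they do.

For an answer $u$ concerning $F$, (a) gives $F(u)=F_{t_j}(u)$. Since $F\ge F_{t_j}$, it follows that $\partial F_{t_j}(u)\subset\partial F(u)$. So $u$ is also the answer for $F$, whatever the preconditioner. The same holds for $G$. The truncated run therefore coincides with the true run on (2.7).

By (b), $F(x_T)\le-\alpha$ and $G(y_T)\le\alpha-\gamma$. One of $T-1,T$ is odd and the other is even, so (c) gives

$$F(\hat x)+q_m(\hat x,y_T)\ge-T\eta,\qquad G(\hat y)-q_m(x_T,\hat y)\ge-T\eta.$$

Testing (1.2) with $z_T$ shows that $\operatorname{Gap}(\hat x,\hat y)\ge\gamma-2T\eta$.

The gap is always nonnegative. Its expectation over the instance is thus at least

$$\gamma-2T\eta-2LT^2/m\ge\gamma-5TL\sqrt{(\log m)/m}.$$

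This holds for every seed. Averaging over the seed, we find one of the finitely many instances (2.7) on which the expected gap is at least this large. □

*Proof of Theorem 2.3.* (i) Run the method of Table 2.1. By Lemma 2.5 and (2.6),

$$\sup(\xi_t+V_{t+1})\le\sup(\xi_{t-1}+V_{t+1}+\theta_t\lambda_tq)+\lambda_t\delta\le\sup(\xi_{t-1}+V_t)+\lambda_t\delta.$$

This also holds if $\lambda_t=0$. Lemma 2.6 now gives $\xi_n\le\omega_n+2\delta$ on $C\times D$.

Since $-N(u_t)\in\partial F(u_t)$ and $-N(v_t)\in\partial G(v_t)$,

$$\psi_t(z)\ge\begin{cases}F(u_t)-F(x)+q(u_t,y),&t\text{ odd},\\ G(v_t)-G(y)-q(x,v_t),&t\text{ even}.\end{cases}$$

Summing with the weights $\lambda_t$ and using convexity, we obtain $\operatorname{Gap}(\hat x,\hat y)\le\sup\xi_n\le\omega_n+2\delta$.

(ii) Given a martingale in $C^m\times D^m$, select one of its $m$ components uniformly at random at time $1$. This shows that $\omega_n(\mathcal P^m)\le\omega_n(\mathcal P)$, so (i) gives the upper bound. The lower bound follows from Lemma 2.7. □

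**Remark 2.8.** The lower bound uses only that $F\ge F_{t_j}$ with equality at the answer, and likewise for $G$. It therefore remains valid if evaluations also return the value of the functional at the answer. It also remains valid if a method may minimize $F+h$ or $G+h$ for any continuous strictly convex $h$ on the respective domain.

### 2.3. The asymptotic constant.

The *variation* of a martingale $Z_0,\dots,Z_r$ in $C\times D$ is

$$\sum_{s=1}^r\big|\mathbb E\,q(Z_s)-\mathbb E\,q(Z_{s-1})\big|.$$

Let $\operatorname{Var}(\mathcal P)$ be its supremum over martingales of all lengths.

**Proposition 2.9.** *We have $\omega_n(\mathcal P)\le\operatorname{Var}(\mathcal P)/(n-1)$. If $D=-D$ and some martingale $Z_0,\dots,Z_r$ has variation $\Gamma$, then*

$$\omega_n(\mathcal P)\ge\frac{\Gamma}{n+2r}. \tag{2.8}$$

*In particular, $D=-D$ implies $n\,\omega_n(\mathcal P)\to\operatorname{Var}(\mathcal P)$.*

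*Proof.* Each of the $n-1$ increments of $\mathbb E\,q(z_t)$ is, in modulus, at least the bracket in (2.1). This proves the first claim.

For (2.8), let $\Gamma>0$ and $\varepsilon=\Gamma/(n+2r)$. Let $a:[0,r]\to\mathbb R$ interpolate $s\mapsto\mathbb E\,q(Z_s)$ linearly. Inside the intervals $[s-1,s]$, choose as many non-overlapping subintervals as possible on each of which $a$ changes by exactly $2\varepsilon$ in modulus. Their number is at least $\Gamma/(2\varepsilon)-r=n/2$.

Write $Z_s=(X_s,Y_s)$. Take a fair sign $\sigma$ and a variable $U$ uniform on $[0,1)$, independent of each other and of $Z$, and both known from the start. For nondecreasing deterministic sequences $\tau_t^+,\tau_t^-\in[0,r]$, set

$$z_t=(X_s,\sigma Y_s)\quad\text{with}\quad s=\lfloor\tau_t^\sigma+U\rfloor.$$

This is a martingale in $C\times D$. It depends on $U$ through only finitely many events, and

$$\mathbb E\,q(z_t)=\tfrac12\big(a(\tau_t^+)-a(\tau_t^-)\big).$$

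At time $2j-1$, put both $\tau^+$ and $\tau^-$ at the left end of the $j$th subinterval, which gives the value $0$. At time $2j$, move one of them to the right end, choosing the one that gives the value $-\varepsilon$. Hence $\omega_n\ge\varepsilon$. □

**Example 2.10.** Let $C,D$ be the Euclidean unit balls. Orthogonality of martingale increments and the Cauchy-Schwarz inequality give $\operatorname{Var}(\mathcal P)\le\|K\|$. A single step from $0$ to $\pm(x,y)$, where $q(x,y)=\|K\|$, attains this bound. Consequently,

$$\frac{\|K\|}{n+4}\le\sup_m e_n(\mathcal P^m)\le\frac{\|K\|}{n-1}.$$

In this large-scale Euclidean setting, preconditioning cannot improve the order of the classical bound, even if it is nonlinear, adaptive and random.

## 3. Dual pairs of norms.

Let $E\ne\{0\}$ be a real Banach space and $1<p<\infty$. The UMD constant $\beta_p(E)$ is the smallest $\beta\in[1,\infty]$ such that

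$$\Big\|\sum_{s=0}^r\epsilon_s\,df_s\Big\|_{L^p(E)}\le\beta\,\|f_r\|_{L^p(E)} \tag{3.1}$$

for all $E$-valued martingales $f_0,\dots,f_r$ and all signs $\epsilon_s$. Here $df_0=f_0$ and $df_s=f_s-f_{s-1}$. The space is *UMD* if $\beta_p(E)<\infty$.

We use three classical facts.

- The constant is unchanged if only dyadic martingales on $\{\pm1\}^r$ with $f_0=0$ are admitted [9, Section 4.2].
- Duality gives $\beta_{p'}(E^*)=\beta_p(E)$ [9, Section 4.2].
- For scalars, $\beta_p(\mathbb R)=\max\{p,p'\}-1$ [6].

Averaging over $\epsilon_0$ shows that the term $s=0$ may be omitted on the left of (3.1).

Let $E_0\subset E$ be a finite-dimensional subspace. Write $\ell_p^l(E_0)$ for $E_0^l$ with the norm $(\frac1l\sum_i\|x_i\|^p)^{1/p}$. By Fubini's theorem, (3.1) holds in this space with $\beta=\beta_p(E)$.

Let $\mathcal P_p(E_0,l)$ be the geometry in which $C$ and $D$ are the unit balls of $\ell_p^l(E_0)$ and $\ell_{p'}^l(E_0^*)$, and $q(x,y)=\frac1l\sum_i\langle x_i,y_i\rangle$. The primal problem is then to minimize $F+G^*$, where $F$ has its domain in the unit ball and $G^*$ is any convex $1$-Lipschitz function. The optimal dimension-free gap is

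$$e_n(E,p)=\sup_{E_0,\,l}\ e_n\big(\mathcal P_p(E_0,l)\big).$$

**Theorem 3.1.** *For every real Banach space $E\ne\{0\}$ and $1<p<\infty$,*

$$e_n(E,p)\le\frac{\beta_p(E)}{n-1}\quad(n\ge2),\qquad\lim_{n\to\infty}n\,e_n(E,p)=\beta_p(E).$$

*In particular, $e_n(E,p)=O(1/n)$ if and only if $E$ is a UMD space.*

*Proof.* Let $Z_s=(X_s,Y_s)$ be a martingale in $C\times D$. By the martingale property,

$$\mathbb E\,q(Z_s)-\mathbb E\,q(Z_{s-1})=\mathbb E\,q(dX_s,dY_s)=\mathbb E\,q(dX_s,Y_r).$$

For suitable signs, the variation therefore equals $\mathbb E\,q(\sum_{s\ge1}\epsilon_s\,dX_s,Y_r)$. By Hölder's inequality and (3.1), it is at most $\beta_p(E)$. Proposition 2.9 and Theorem 2.3(i) give the upper bound.

Conversely, let $\beta<\beta_p(E)$. Choose a dyadic martingale $f$ on $\Omega=\{\pm1\}^r$ and signs such that

$$f_0=0,\qquad\|f_r\|_{L^p}=1,\qquad\Big\|\sum_s\epsilon_s\,df_s\Big\|_{L^p}>\beta.$$

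Its values span a finite-dimensional space $E_0$. Let $g\in L^{p'}(\Omega;E_0^*)$ be a unit vector norming the last sum, and let $g_s$ be its dyadic martingale. Then $\sum_s|\mathbb E\langle df_s,dg_s\rangle|>\beta$.

Put $l=2^r$ and index the components by $\zeta'\in\Omega$. For a uniformly distributed $\zeta\in\Omega$, define

$$Z_s(\zeta)=\Big(\big(f_s(\zeta\zeta')\big)_{\zeta'},\ \big(g_s(\zeta\zeta')\big)_{\zeta'}\Big),$$

where signs are multiplied coordinatewise. This is a martingale. Multiplication by $\zeta$ permutes $\Omega$, so every value lies in $C\times D$ and $q(Z_s)=\mathbb E\langle f_s,g_s\rangle$. Its variation thus exceeds $\beta$.

Every instance of $\mathcal P_p(E_0,l)^m$ is an instance of $\mathcal P_p(E_0,lm)$. Theorem 2.3(ii) and (2.8) give

$$e_n(E,p)\ge\frac{\beta}{n+2+2r}.$$

Hence $\liminf_n n\,e_n(E,p)\ge\beta$ for every $\beta<\beta_p(E)$. □

**Corollary 3.2.** *For the unit balls of $\ell_p^d$ and $\ell_{p'}^d$, $1<p<\infty$, and $K=I$, the optimal gap after $n\ge2$ evaluations is at most $(\max\{p,p'\}-1)/(n-1)$. As $n\to\infty$, no smaller constant is valid uniformly in $d$.*

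**Remark 3.3.** The reflexive Lebesgue spaces and Schatten classes are UMD [9], so Theorem 3.1 gives the rate $O(1/n)$ for them. There are also uniformly convex spaces that are not UMD [1]. Uniform convexity of $E$ is therefore not sufficient for this rate.

## 4. Symmetric preconditioners.

The preconditioners in Lemma 2.5 need not be gradients. We call $N$ *symmetric* if $N=\nabla h$ for a convex function $h$. An evaluation is then the proximal step $\arg\min(F+h)$. We show that such steps suffice for the rate $O(1/n)$ in Theorem 3.1.

### 4.1. Feasible potentials.

**Definition 4.1.** A bounded lower semi-continuous function $\Phi:C\times D\to\mathbb R$ is a *feasible potential* if the following holds for every affine function $\xi$. Let $c=(x_c,y_c)$ minimize $\Phi-\xi$, and put $R=\Phi-\xi-\min(\Phi-\xi)$. Then there are convex lower semi-continuous functions $h_1$ on $C$ and $h_2$ on $D$ with

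$$|q(x-x_c,y-y_c)|\le h_1(x)+h_2(y)\le R(x,y)\qquad\text{on }C\times D. \tag{4.1}$$

We write $\operatorname{osc}\Phi=\sup\Phi-\min\Phi$.

**Example 4.2.** Let $M$ be self-adjoint and $\sigma>0$. The function $\Phi(z)=(\langle Mx,x\rangle+\|y\|^2)/(2\sigma)$ is a feasible potential if $M-\sigma^2K^*K\ge0$. Indeed, one may take $h_1(x)+h_2(y)=\Phi(z-c)$. This is the feasibility inequality of [2, Definition 2.9] for the operator $\sigma^2K^*K$.

The functions in (4.1) can be smoothed. For $\eta>0$, replace $h_1$ by

$$x\mapsto\min_{x'\in C}\Big(h_1(x')+\frac{\|x-x'\|^2}{2\eta}\Big)+\frac\eta2\|x\|^2,$$

and treat $h_2$ in the same way. The new gradients are preconditioners. The left-hand side of (4.1) is Lipschitz continuous on $C\times D$, so both inequalities persist up to an error $\delta=O(\eta)$.

The method in Table 4.1 follows the pattern of dual extrapolation [18, 22], but it uses one separate proximal step for each functional.

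| Step | Rule |
|---|---|
| Initialization | Choose a feasible potential $\Phi$ and set $\xi_0=0$. |
| For $j=1,\dots,k$ | Take $c\in\arg\min(\Phi-\xi_{j-1})$ and smooth convex $h_1,h_2$ satisfying (4.1) up to $\delta$. |
| Proximal steps | $u_j=\arg\min\big(F+q(\cdot,y_c)+h_1\big)$ and $v_j=\arg\min\big(G-q(x_c,\cdot)+h_2\big)$. |
| Update | $\xi_j=\xi_{j-1}+\psi_j/2$, with $\psi_j$ from (4.2). |
| Output | $\hat x=\frac1k\sum_ju_j$ and $\hat y=\frac1k\sum_jv_j$. |

*Table 4.1: Splitting with symmetric preconditioners.*

The affine function in the update is

$$\begin{aligned}\psi_j(z)={}&\langle\nabla h_1(u_j),x-u_j\rangle+\langle\nabla h_2(v_j),y-v_j\rangle\\&+q(u_j-x_c,y-y_c)-q(x-x_c,v_j-y_c).\end{aligned} \tag{4.2}$$

**Proposition 4.3.** *The method of Table 4.1 satisfies $\operatorname{Gap}(\hat x,\hat y)\le 2\operatorname{osc}\Phi/k+4\delta$.*

*Proof.* The optimality conditions of the proximal steps give

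$$F(u_j)+G(v_j)+q(u_j,y)-q(x,v_j)-F(x)-G(y)\le\psi_j(z).$$

By convexity, the gap is therefore at most $\frac2k\sup\xi_k$.

The first line of (4.2) is at most $h_1(x)-h_1(u_j)+h_2(y)-h_2(v_j)$. By (4.1), the second line is at most $h_1(u_j)+h_2(y)+h_1(x)+h_2(v_j)+2\delta$. Hence $\psi_j\le2R+4\delta$, where $R$ belongs to $\xi_{j-1}$. This means that

$$\min(\Phi-\xi_j)\ge\min(\Phi-\xi_{j-1})-2\delta.$$

Summation gives $\xi_k\le\operatorname{osc}\Phi+2k\delta$. □

### 4.2. Feasible potentials in UMD spaces.

**Theorem 4.4.** *Let $1<p<\infty$ and $\beta=\beta_p(E)<\infty$. Every geometry $\mathcal P_p(E_0,l)$ has a feasible potential with $\operatorname{osc}\Phi\le8\beta^2$. Hence, for every $\varepsilon>0$, $2k$ evaluations with symmetric preconditioners give a gap of at most $16\beta^2/k+\varepsilon$.*

*Proof.* Consider martingales in $C\times D$ on finite ternary trees, so that each node is the mean of its three children $z_0,z_1,z_2$. Give such a node the weight $|q(x_1-x_0,y_2-y_0)|$. Let $B(z)$ be the supremum, over trees with root $z$, of the expected sum of the weights along a uniformly random path. We claim that $0\le B\le12\beta^2$.

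At a given node, let $(d_i,d_i^*)$, $i=0,1,2$, be the increments, and put $a_{ij}=q(d_i,d_j^*)$. All row and column sums of $(a_{ij})$ vanish. For a permutation $\pi$ of $\{0,1,2\}$, let $s(\pi)=\frac13\sum_ia_{i\pi(i)}$. Then

$$\sum_\pi s(\pi)=0,\qquad a_{ij}=\sum_{\pi:\,\pi(i)=j}s(\pi).$$

The weight is $|a_{12}+a_{00}-a_{10}-a_{02}|=|\sum_\pi c_\pi s(\pi)|$, with $|c_\pi|\le2$ and $\sum_\pi c_\pi=0$. Since $\pm\sum_\pi c_\pi s(\pi)=\sum_\pi(2\pm c_\pi)s(\pi)$, the weight is at most $12\max_\pi s(\pi)$.

We now use the standard decoupling argument for tangent sequences [9, 15]. Let $(i_t)$ be the random path and $(i'_t)$ an independent copy. At the node reached by $i_1,\dots,i_{t-1}$, denote the increments by $d_t(\cdot),d_t^*(\cdot)$ and a maximizing permutation by $\pi_t$. Conditionally on the path, terms with different $t$ are independent and centered. So the expected sum of the weights is at most

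$$12\,\mathbb E\,q\Big(\sum_td_t(i'_t),\ \sum_td_t^*\big(\pi_t(i'_t)\big)\Big). \tag{4.3}$$

Start with the $x$-component of the root and append, for each $t$, the two terms

$$\tfrac12\big(d_t(i_t)+d_t(i'_t)\big),\qquad\tfrac12\big(d_t(i_t)-d_t(i'_t)\big).$$

These are martingale differences if one reveals first the unordered pair $\{i_t,i'_t\}$ and then its order. Their total sum lies in $C$. Change the sign of each second term and omit the root. By (3.1), $\|\sum_td_t(i'_t)\|_{L^p}\le\beta$.

The same argument works in the dual space. Conditionally on the path, $(\pi_t(i'_t))_t$ has the same law as $(i'_t)_t$, so the second sum in (4.3) has $L^{p'}$-norm at most $\beta$. Hölder's inequality proves the claim.

Let $\Phi$ be the lower semi-continuous hull of $-\frac23B$. Then $\operatorname{osc}\Phi\le8\beta^2$. Joining three trees at a common root and passing to limits gives

$$\tfrac23\,|q(x_1-x_0,y_2-y_0)|\le\tfrac13\sum_{i=0}^2\Phi(z_i)-\Phi\Big(\tfrac13\sum_{i=0}^2z_i\Big) \tag{4.4}$$

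for all $z_0,z_1,z_2\in C\times D$. In particular, $\Phi$ is convex: the right-hand side is nonnegative, and $\Phi$ is lower semi-continuous.

Let $\xi,c,R$ be as in Definition 4.1. Inequality (4.4) also holds for $R$, and $R\ge0=R(c)$. With $z_0=c$ it yields

$$|q(x_1-x_c,y_2-y_c)|\le\tfrac12R(z_1)+\tfrac12R(z_2).$$

Thus $h_1(x)=\frac12\min_yR(x,y)$ and $h_2(y)=\frac12\min_xR(x,y)$ satisfy (4.1). Both are convex and lower semi-continuous. Proposition 4.3 completes the proof. □

The lower bound in Theorem 3.1 covers symmetric preconditioners. Hence they achieve the rate $O(1/n)$ uniformly over the geometries $\mathcal P_p(E_0,l)$ if and only if $E$ is UMD.

## 5. Application to a simplex and a cube.

Let $C$ be the probability simplex in $\mathbb R^d$, let $D=[-1,1]^{d'}$, and let $K\ne0$. Then $L=\max_j\sum_i|K_{ij}|$. Such pairings of $\ell_1$ and $\ell_\infty$ bounds are typical of total-variation and transport problems.

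Write $\operatorname{kl}(a,a_0)=a\log(a/a_0)-a+a_0$. Up to its constants, the following potential is the regularizer of Sherman [22]:

$$\Phi(x,y)=\frac12\sum_{i,j}|K_{ij}|\,x_jy_i^2+8L\sum_jx_j\log x_j. \tag{5.1}$$

**Theorem 5.1.** *(i) The potential (5.1) is feasible, with*

$$h_1(x)=4L\sum_j\operatorname{kl}(x_j,x_{c,j}),\qquad h_2(y)=\frac14\sum_{i,j}|K_{ij}|\,x_{c,j}\,(y_i-y_{c,i})^2.$$

*Consequently, $e_{2k}(K,C,D)\le L(1+16\log d)/k$.*

*(ii) There are absolute constants $c_1,c_2,d_0>0$ such that, for $K=I$, $d'=d\ge d_0$ and $2\le n\le d^{1/10}$,*

$$c_1\min\Big\{1,\frac{\log d}{n}\Big\}\le e_n(I,C,D)\le c_2\min\Big\{1,\frac{\log d}{n}\Big\}.$$

*Proof.* (i) Because of the entropy term, $x_c$ has positive entries. Put $\Delta x=x-x_c$, $\Delta y=y-y_c$ and $\kappa_j=\operatorname{kl}(x_j,x_{c,j})$. For $|s|\le1$, Fenchel's inequality gives

$$s\,\Delta x_j\le\kappa_j+x_{c,j}(e^s-1-s)\le\kappa_j+x_{c,j}s^2.$$

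With $s=\pm\Delta y_i/4$ we obtain

$$|\Delta x_j\,\Delta y_i|\le4\kappa_j+\tfrac14x_{c,j}(\Delta y_i)^2. \tag{5.2}$$

Multiplying by $|K_{ij}|$ and summing proves the first inequality in (4.1).

By first-order optimality of $c$, the function $R$ dominates the Bregman distance of $\Phi$ from $c$. This distance equals

$$\frac12\sum_{i,j}|K_{ij}|\Big(x_{c,j}(\Delta y_i)^2+\Delta x_j\,\Delta y_i\,(y_i+y_{c,i})\Big)+8L\sum_j\kappa_j.$$

Since $|y_i+y_{c,i}|\le2$, (5.2) bounds it from below by $2(h_1+h_2)-(h_1+h_2)$. This is the second inequality in (4.1). Finally, $\operatorname{osc}\Phi\le L/2+8L\log d$, and Proposition 4.3 applies.

(ii) The upper bound follows from (i) and $e_n\le\omega_n\le2$.

For the lower bound, let $r=\lfloor\frac12\log_2d\rfloor$ and $\Omega=\{\pm1\}^r$. Let $\mathcal P_0$ consist of the identity, the simplex and the cube in $\mathbb R^\Omega$. For a uniformly distributed $\zeta\in\Omega$, let $X_r$ be the unit vector at $\zeta$, and let

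$$Y_r(\zeta')=(-1)^{J(\zeta,\zeta')},$$

where $J$ is the length of the longest common initial segment. Let $Z_s$ be the conditional expectation of $(X_r,Y_r)$ given $\zeta_1,\dots,\zeta_s$.

The vector $X_s$ is the uniform distribution on $\{\zeta':J(\zeta,\zeta')\ge s\}$. Hence $b_s=(-1)^s\,\mathbb E\,q(Z_s)=(-1)^s\,\mathbb E\,q(X_s,Y_r)$ satisfies

$$b_r=1,\qquad b_s=\tfrac12-\tfrac12b_{s+1}.$$

It follows that $b_s\in[0,1]$ and $b_s+b_{s+1}\ge\frac12$. So the variation is at least $r/2$.

Put $m=\lfloor\sqrt d\rfloor$. After scaling $x$ by $1/m$ and appending zero coordinates, each instance of $\mathcal P_0^m$ becomes an instance of $(I,C,D)$. An evaluation of the new instance is an evaluation of the old one with a restricted and rescaled preconditioner. By (2.2) and (2.8),

$$e_n(I,C,D)\ge\frac{r}{2(n+2+2r)}-5(n+2)\sqrt{\frac{\log m}{m}}.$$

For $n\le d^{1/10}$, the last term is $O(d^{-3/20}\sqrt{\log d})$. For large $d$, this is less than half of the first term. □

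**Remark 5.2.** If $\operatorname{dom}F$ contains a vector with positive entries, every $u_j$ is positive and no smoothing is needed in (i). An iteration then uses one entropic proximal step for $F$ and one diagonally preconditioned Euclidean proximal step for $G$. The diagonal weights change with the center $c$. Computing $c$ requires minimizing the explicit function $\Phi-\xi$, which involves no further evaluation of $F$ or $G$.

## 6. Conclusions.

For splitting with arbitrary Lipschitz continuous, strongly monotone preconditioners, we have determined the optimal large-scale gap up to a shift of two evaluations. The same martingales produce the hard instances and, by duality, the optimal methods. On $\ell_p(E)$, $1<p<\infty$, the optimal asymptotic constant is the UMD constant. The dimension-free rate $O(1/n)$ thus extends well beyond Hilbert spaces, though not to all uniformly convex spaces.

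Several questions remain open. For symmetric preconditioners, our bounds place the asymptotic constant between $\beta_p(E)$ and $32\beta_p(E)^2$. We do not know whether adaptively chosen affine preconditioners suffice for the rate $O(1/n)$ in every UMD space. Our lower bounds need many copies of the geometry, so they do not show that the UMD property is necessary for problems posed on $E$ alone. Finally, the method of Table 2.1 relies on concave envelopes and an abstract extension argument. An efficient realization of its constant on $\ell_p$, perhaps through Burkholder's explicit functions [6], would be of practical interest.
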